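\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Oc}{O_{\mathrm{c}}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\re}{\operatorname{Re}}

\title{Reconstructing the phonon transmission coefficient\\
from the Kapitza resistance in the diffusive limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
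The phonon transport equation describes the interface of two solids by a function of frequency, the reflection coefficient $\eta(\omega)$. The heat equation describes it by one number at each temperature, the Kapitza resistance $R(T)$. It is commonly held that $\eta$ cannot be measured in the diffusive regime.

We show that $\eta$ remains identifiable in this regime. We treat the nonlinear relaxation-time model, with temperature-independent relaxation times, mean free paths bounded above and below, and an elastic specular--diffuse interface. First we derive Kapitza's law, together with a surface conduction term of the same order, on any smooth curved interface. The error is uniformly $O(\eps^{6/5})$ in the Knudsen number $\eps$, for heating of any size, as long as the macroscopic solutions are smooth. Then we prove that the values of $R$ on any temperature interval determine $\eta$, for known materials and specularity. The coefficients must be smooth and nondegenerate near $\omega=0$, and may be merely measurable elsewhere. As a consequence, the surface temperature of a flat film in one heating experiment, known to first order in $\eps$, determines $\eta$.
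\end{abstract}

\section{Introduction}

Heat conduction in a crystal has two standard descriptions. On small scales one follows phonons, which travel in straight lines and relax toward the Bose--Einstein distribution. On scales much larger than the mean free path one solves the heat equation. The ratio of the two lengths is the Knudsen number $\eps$.

The descriptions differ most at the contact of two solids. A phonon of frequency $\omega$ that reaches the contact is reflected with probability $\eta(\omega)$ and transmitted otherwise. In the heat equation one imposes Kapitza's law instead: the temperature jumps in proportion to the heat flux. The factor is the thermal boundary resistance, or Kapitza resistance, and it is routinely measured as a function of temperature~\cite{SP,LC}.

Measuring $\eta$ is harder. Hua, Chen, Ravichandran and Minnich~\cite{Hua} heat a metal film on a substrate and fit $\eta$ to the surface temperature. They work in the quasiballistic regime, since in their diffusive simulations two very different coefficients with the same resistance give nearly the same signal. Gamba, Li and Nair~\cite{GLN} turned this experiment into a mathematical inverse problem, for a flat interface and the equation linearized at room temperature, and solved it numerically. They left uniqueness open. They also pointed out that the heat equation had not been derived for the phonon system, and that the boundary resistance is hard to explain or to measure at the level of that equation. This leaves two questions. Does Kapitza's law follow from phonon transport? If it does, how much of $\eta$ does it retain?

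In this article we answer both for the nonlinear equation. We assume that the relaxation times do not depend on temperature, that the mean free paths are bounded above and below, and that the interface scatters elastically, by a mixture of specular and diffuse scattering. The material model of~\cite{GLN} is included. There are three results.
\begin{itemize}
\item Theorem~\ref{thm:limit} shows that the kinetic temperature equals $T^0+\eps T^1$, plus an interface layer, up to a uniform error $O(\eps^{6/5})$. Here $T^0$ solves the nonlinear heat equation with perfect contact. The corrector $T^1$ obeys Kapitza's law with a resistance $R(T^0)$ given by a half-space problem, and its flux has a jump given by an explicit surface conductivity. The interface is any smooth closed surface, the heating need not be small, and the result holds as long as $T^0$ and $T^1$ are piecewise smooth.
\item Theorem~\ref{thm:inverse} shows that $R$, given on any interval of temperatures, determines $\eta$. More precisely, two interfaces between the same materials, with the same specularity, satisfy
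\[
\limsup_{T\to0}\,T\log|R(T)-\tilde R(T)|=-\omega_*\,,
\]
where $\omega_*$ is the lowest frequency at which their transmissions differ. We need smoothness and a nondegeneracy condition near $\omega=0$, and no regularity elsewhere.
\item Theorem~\ref{thm:single} shows, under both sets of assumptions, that one heating experiment observed up to $o(\eps)$ determines $\eta$. For a flat film the surface temperature suffices. For a curved interface we observe an open subset of the heated solid, and require diffuse scattering or equal mean free paths on the two sides.
\end{itemize}
The last result relies on the nonlinearity. A linearized experiment samples $R$ at one temperature, while an actual one sweeps the interface through an interval of temperatures. Our inverse results concern uniqueness from exact data. We prove no stability estimate.

We now discuss earlier work. Li and Sun~\cite{LS} proved uniqueness of $\eta$ for the linearized equation at a fixed Knudsen number, using sources concentrated in frequency. Chen, Gamba, Li and Nair~\cite{CGLN} showed that this reconstruction loses stability as $\eps\to0$. The leading-order diffusive limit of the linearized equation is treated in~\cite{CGLW}. If $1/R$ is replaced by the Landauer approximation, which is linear in $\eta$, our second question becomes a Laplace--M\"obius inversion of the kind solved by N.-X.~Chen~\cite{Chen}. The true resistance depends nonlinearly on $\eta$ and couples all frequencies. The form of Theorem~\ref{thm:inverse}, and the use of exponential asymptotics of Laplace transforms, are modeled on Simon's local Borg--Marchenko theorem~\cite{Simon}.

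There is also a large literature on the forward problem. P\'eraud and Hadjiconstantinou~\cite{PH} obtained the Kapitza resistance from coupled half-space problems, by formal asymptotics for the linearized equation at a planar interface, and we define $R$ in the same way. See~\cite{BR} for interface conditions in linear radiative transfer. The surface conductivity goes back to Fuchs and Sondheimer~\cite{Son}. Rigorous boundary layer theory for linear transport was developed in~\cite{BLP,BSS}, and the nonlinear Rosseland limit in~\cite{BGP}. On a curved boundary the flat layer is singular at grazing directions, and Wu and Guo~\cite{WG} showed that it can fail to approximate the distribution uniformly. Leading-order limits in curved domains have been obtained by geometric corrections~\cite{WG,GHM}, by cutting off the grazing set~\cite{GW}, and by supersolutions~\cite{DV}. Kapitza's law appears one order later, and we know of no earlier proof of it for this equation. Our proof uses grazing cutoffs and supersolutions as in those works, together with the perturbed test functions of Evans~\cite{Evans}. The additional step is to compute the energy balance of the second-order layer.

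The rest of the article proceeds as follows. Section~\ref{sec:setup} presents the kinetic model, the macroscopic model and the inverse problem. Section~\ref{sec:layer} defines $R$ and finds its dependence on $\eta$. Section~\ref{sec:limit} proves a maximum principle and the diffusive expansion. Section~\ref{sec:inverse} proves the two uniqueness theorems. The proof of Theorem~\ref{thm:inverse} uses only Sections~\ref{sec:setup} and~\ref{sec:R}.

\section{Model and the inverse problem setup}\label{sec:setup}

\subsection{The nonlinear phonon transport equation}

Let $\Gamma$ be a smooth closed surface that divides a flat three-dimensional torus into two solids $\Omega_1$ and $\Omega_2$. The index $i$ denotes a side and $j$ the other side. We often drop $i$, and $\sum$ without an index is the sum over the two sides. Let $d(x)$ be the distance to $\Gamma$ and let $\partial_d$ be the normal derivative into $\Omega_i$. Near $\Gamma$ we write $\pi(x)$ for the nearest point of $\Gamma$, and we set $\mu=\theta\cdot\nabla d$ for a direction $\theta\in\mathbb S^2$.

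Each solid has a density of states $D_i(\omega)$, a group velocity $v_i(\omega)$ and a relaxation time $\tau_i(\omega)>0$. With $\mathrm d\theta$ the normalized measure on $\mathbb S^2$, put
\[
\ell_i=v_i\tau_i,\qquad p_i=\omega D_iv_i,\qquad
\la g\ra=\int_0^\infty\!\!\int_{\mathbb S^2}g\,p_i\rd\theta\rd\omega,\qquad
n(T)=\frac1{e^{\omega/T}-1}\,.
\]
Primes on $n$ are derivatives in $T$. In the diffusive scaling, the occupation number $f(t,x,\theta,\omega)$ and the temperature $T(t,x)$ solve
\begin{equation}\label{eq:PTE}
(\cD+1)f=n(T),\qquad \Big\la\frac{n(T)-f}{\ell}\Big\ra=\eps^2Q,\qquad
\text{where }\ \cD=\eps^2\tau\partial_t+\eps\ell\,\theta\cdot\nabla_x\,.
\end{equation}
These equations give the energy balance $\partial_t\la f/v\ra+\eps^{-1}\dv\la\theta f\ra=Q$, so $Q(t,x)\geq0$ is the heat supplied. For $t\le0$ we have $Q=0$, and the sample rests at a constant temperature $T_*>0$.

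To describe the interface, let $f^+$ and $f^-$ be the traces on $\Gamma$ for directions leaving and approaching it. We regard both as functions of $|\mu|$ and of the tangential part of $\theta$, that is, as functions on the hemisphere $\mu>0$. On this hemisphere let $\bar g=4\int\mu_+g\rd\theta$ be the flux average, and let $\Pi g=sg+(1-s)\bar g$. The constant $s\in[0,1]$ is the specularity. The interface condition is
\begin{equation}\label{eq:BC}
\cB f:=f^+-Sf^-=0,\qquad (Sg)_i=\Pi\big(\eta_ig_i+(1-\eta_i)g_j\big)\,.
\end{equation}
All coefficients are measurable functions of $\omega$, and we assume the following throughout.
\begin{itemize}
\item[(A1)] We have $0<\ell_-\le\ell_i\le\ell_+<\infty$, the functions $p_i\ge0$ are bounded on bounded sets, and
\[
\int_0^\infty(p_1+p_2)(1+\tau_1+\tau_2)^{7/4}\,\omega^{-1}e^{-a\omega}\rd\omega<\infty\qquad\text{for all }a>0\,.
\]
\item[(A2)] We have $0\le\eta_i\le1$, detailed balance $\alpha:=p_1(1-\eta_1)=p_2(1-\eta_2)$ holds, and $\alpha$ is not almost everywhere zero.
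\end{itemize}
We write $\eta=(\eta_1,\eta_2)$. Knowing $\alpha$ is the same as knowing $\eta_i$ wherever $p_i>0$, that is, wherever there are phonons. The choice $D=1$, $v=\omega$, $\tau=1/\omega$ of~\cite{GLN} has $\ell=1$ and $p=\omega^2$, and satisfies (A1). For $s=1$, \eqref{eq:BC} is the condition used there, completed by the phonons that return from the substrate.

The operator $S$ is positive and fixes any function of $\omega$ that is the same on both sides. It is also symmetric, since
\begin{equation}\label{eq:sym}
\sum p_i\,\overline{g_i(Sh)_i}=\sum p_i\,\overline{g_i\Pi h_i}-\alpha\,\overline{(g_1-g_2)\Pi(h_1-h_2)}\,.
\end{equation}
Taking $g=1$ shows that $S$ conserves the flux at each frequency. Hence, for any $f$,
\begin{equation}\label{eq:flux}
\sum p\int\mu f\rd\theta=\sum p\int\mu_+\cB f\rd\theta\qquad\text{on }\Gamma\,.
\end{equation}

\subsection{The macroscopic model}

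The heat capacity and the conductivity are $c(T)=\la\tau n'/\ell\ra$ and $\kappa(T)=\frac13\la\ell n'\ra$. The leading-order temperature equals $T_*$ for $t\le0$ and solves
\begin{equation}\label{eq:T0}
\begin{cases}
\mathcal N[T^0]:=c(T^0)\partial_tT^0-\dv(\kappa(T^0)\nabla T^0)=Q&\text{in }\Omega_1\cup\Omega_2,\\
T^0_1=T^0_2,\qquad q:=\kappa_1\partial_dT^0_1=-\kappa_2\partial_dT^0_2&\text{on }\Gamma.
\end{cases}
\end{equation}
Thus $q$ is the heat flux from $\Omega_1$ into $\Omega_2$. This problem does not involve $\eta$. The corrector vanishes for $t\le0$ and solves
\begin{equation}\label{eq:T1}
\begin{cases}
LT^1:=\partial_t(c(T^0)T^1)-\Delta(\kappa(T^0)T^1)=0&\text{in }\Omega_1\cup\Omega_2,\\
T^1_1-T^1_2=R(T^0)\,q&\text{on }\Gamma,\\
\sum\partial_d(\kappa(T^0)T^1)=\dv_\Gamma(\gamma(T^0)\nabla_\Gamma T^0)&\text{on }\Gamma.
\end{cases}
\end{equation}
The second line is Kapitza's law, with $R$ defined in~\eqref{eq:Milne} below. The third line accounts for the tangential conduction that is lost near $\Gamma$, with
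\begin{equation}\label{eq:gamma}
\gamma(T)=\frac1{16}\int_0^\infty n'(T)\Big[(1-s)(p_1\ell_1^2+p_2\ell_2^2)+s\,\alpha\,(\ell_1-\ell_2)^2\Big]\rd\omega\,.
\end{equation}
As is usual for hydrodynamic limits, we work up to a time $t_*>0$ for which the limit is regular.
\begin{itemize}
\item[(A3)] The source $Q$ and the solutions $T^0>0$ and $T^1$ are piecewise smooth, meaning $C^\infty$ on each $(-\infty,t_*]\times\overline{\Omega_i}$.
\end{itemize}
Since the sample starts at rest, no compatibility conditions arise at $t=0$. Piecewise smooth solutions are unique by the energy method, and $T^0\ge T_*$ by the maximum principle.

\subsection{Formulating the inverse problem}\label{sec:data}

The materials, the geometry, $s$ and $T_*$ are known, and $\eta$ is not. We apply one known source $Q\not\equiv0$ that vanishes in $\Omega_2$, and denote by $T^\eps$ the temperature in~\eqref{eq:PTE}--\eqref{eq:BC}. We consider two arrangements.
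\begin{itemize}
\item[(F)] \emph{Flat film.} The torus is rectangular, $\Omega_1=\{|x_1|<1\}$, and $Q=Q(t,x_1)$ is even in $x_1$. By symmetry, $x_1=0$ acts as the insulated surface of a film $0<x_1<1$ on a substrate. For $\psi\in C_c^\infty(0,t_*)$, the reading $\mathcal T^\eps_\eta(\psi)$ is the mean of $\int\psi T^\eps\rd t$ over the skin $|x_1|<\eps$.
\item[(C)] \emph{Curved interface.} The set $\Omega_1$ is connected, and either $s=0$ or $\ell_1=\ell_2$. We fix a nonempty open set $\Omega'\subset\Omega_1$. For $\psi\in C_c^\infty((0,t_*)\times\Omega')$, the reading is $\mathcal T^\eps_\eta(\psi)=\iint\psi T^\eps\rd x\rd t$.
\end{itemize}
The question is whether these readings, known up to $o(\eps)$, determine $\eta$. For this we need a condition on long waves.
\begin{itemize}
\item[(A4)] For some integer $m\ge1$ and some $\omega_0>0$, the functions $\omega^{-m}p_i$, $\ell_i$ and $\eta_i$ are smooth on $[0,2\omega_0]$. At $\omega=0$ we have $\omega^{-m}p_i>0$ and $\eta_i<1$. If $s=0$, we also require $\eta_1(0)+\eta_2(0)\ge1$.
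\end{itemize}

\begin{remark}
We comment on the assumptions.
\begin{itemize}
\item The model of~\cite{GLN} has $m=2$, and a Debye spectrum has $m=3$. The diffuse mismatch model~\cite{SP} has $s=0$ and $\eta_1+\eta_2=1$.
\item If the coefficients in~\eqref{eq:T1} are frozen at $T_*$, as they are after linearization, then $\eta$ enters only through the two numbers $R(T_*)$ and $\gamma(T_*)$.
\item Unbounded mean free paths, several phonon branches, refraction and inelastic interface scattering are not covered.
\end{itemize}
\end{remark}

\section{The interface layer}\label{sec:layer}

\subsection{The Kapitza resistance}\label{sec:R}

In the variable $z=d/\eps$, each solid becomes a half-line $z>0$. Put $\lambda=\ell|\mu|$. The solution of $\ell\mu\partial_zF+F=G$, with $\cB F=b$ at $z=0$ and at most polynomial growth, is $F=\cU[G,b]$, where
\begin{equation}\label{eq:U}
F(z)=
\begin{cases}
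\int_z^\infty\lambda^{-1}e^{-(z'-z)/\lambda}G(z')\rd z',&\mu<0,\\[3pt]
\int_0^z\lambda^{-1}e^{-(z-z')/\lambda}G(z')\rd z'+e^{-z/\lambda}(SF^-+b),&\mu>0.
\end{cases}
\end{equation}
We abbreviate $\cU[G]=\cU[G,0]$. For $0<\nu<1/\ell_+$, let $X_\nu$ be the space of pairs $\Theta=(\Theta_1(z),\Theta_2(z))$ with $e^{\nu z}\Theta_i\in L^\infty$, and let
\[
Y_\nu=X_\nu\oplus\operatorname{span}\{(1,0),(z,0),(0,z)\}\,.
\]
Define $M(\omega):Y_\nu\to X_\nu\times\mathbb C$ and $\cM(T)$ by
\[
M(\omega)\Theta=\Big(\frac{p}{\ell}\Big(\Theta-\int\cU[\Theta]\rd\theta\Big),\ -\frac{p_2\ell_2}3\lim_{z\to\infty}\frac{\Theta_2}z\Big),\qquad
\cM(T)=\int_0^\infty n'(T)M(\omega)\rd\omega\,.
\]
The first component does decay, because $\cU[\Theta]=\Theta-\ell\mu\,\partial_z\Theta+O(e^{-z/\ell_+})$ for affine $\Theta$.

The operator $M$ is linear in $(p_1,p_2,\alpha)$, and $\|M\|\lesssim p_1+p_2$. It is smooth in $(\ell_1,\ell_2)$ in the operator norm, since powers of $\lambda\partial_\lambda$ only multiply the kernels in~\eqref{eq:U} by polynomials in $|z-z'|/\lambda$ or $z/\lambda$. By the \emph{gray problem} we mean the case in which $n'\rd\omega$ is replaced by a unit point mass. Then $\cM$ is a single operator $M$ with $p_1,p_2\ge\alpha>0$.

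\begin{lemma}\label{lem:iso}
The operator $\cM(T)$ is invertible for each $T>0$, and its inverse is analytic in $T$. The gray operator is also invertible.
\end{lemma}

\begin{proof}
We first compute the index. The last term in~\eqref{eq:U} contributes an operator that sends bounded sets of $X_\nu$ to equicontinuous families bounded by $Ce^{-z/\ell_+}$. It is therefore compact. On each side, the rest of the first component of $\cM|_{X_\nu}$ is a positive multiple of
\begin{equation}\label{eq:WH}
\Theta\mapsto\Theta-\int_0^\infty \mathsf k(z-z')\Theta(z')\rd z',\qquad
\mathsf k(z)=\int\frac{e^{-|z|/\lambda}}{2\lambda}\rd P(\lambda)\,,
\end{equation}
where $P$ is a probability measure on $(0,\ell_+]$. The symbol of~\eqref{eq:WH} is $\xi^2\int\lambda^2(1+\lambda^2\xi^2)^{-1}\rd P$. On the lines $\operatorname{Im}\xi=\pm\nu$ the last integral has positive real part, and the symbol tends to $1$ at both ends. So the symbol does not vanish there, and its winding number has modulus one.

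By Krein's theorem~\cite{Krein}, the identity minus a Wiener--Hopf operator with $L^1$ kernel is Fredholm on $L^\infty(0,\infty)$ if its symbol does not vanish, and the index is minus the winding number. Conjugating by $e^{\nu z}$, we see that \eqref{eq:WH} has index $1$ or $-1$ on $e^{-\nu z}L^\infty$. It is injective by Plancherel's theorem, since this space lies in $L^2$ and the symbol is positive for real $\xi\ne0$. Its index is thus $-1$, and that of $\cM$ is $-2+3-1=0$.

Now let $\cM\Theta=0$ with $\Theta$ real, and put $u=\cU[\Theta]$. The flux $\la n'\mu u\ra$ is constant in $z$, and so equals $-\kappa\lim\Theta/z$. The two fluxes add up to zero by~\eqref{eq:flux}, and the second one vanishes. Hence $\Theta$ is bounded. Integrating $\partial_z\la n'\mu u^2\ra=-2\la n'(u-\Theta)^2/\ell\ra$ gives
\[
2\sum\int_0^\infty\la n'(u-\Theta)^2/\ell\ra\rd z=\sum\la n'\mu u^2\ra\big|_{z=0}\le0\,,
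\]
where we used~\eqref{eq:flux} and $(Su^-)^2\le S((u^-)^2)$. So $u=\Theta$ is constant on each side. The interface condition gives $\alpha(\Theta_1-\Theta_2)=0$, and $\Theta_2$ decays. Hence $\Theta=0$. The same argument applies to the gray problem.

Finally, with $\beta=1/T$ we have
\begin{equation}\label{eq:Bose}
n'(T)=\beta^2\omega B(\beta\omega),\qquad B(x)=\frac{e^x}{(e^x-1)^2}=\sum_{k\ge1}ke^{-kx}\,.
\end{equation}
Since $|B(\beta\omega)|\le B(\omega\re\beta)$, assumption (A1) makes $\cM$ holomorphic in $\re\beta>0$.
\end{proof}

The \emph{Milne solution} is $\Theta=\cM(T)^{-1}(0,1)$, together with $u=\cU[\Theta]$. It carries a unit flux from side $1$ to side $2$, and by uniqueness it does not depend on $\nu$. It has the form
\begin{equation}\label{eq:Milne}
\Theta_1=\frac z{\kappa_1}+R(T)+\Lambda_1(z;T),\qquad
\Theta_2=-\frac z{\kappa_2}+\Lambda_2(z;T),\qquad\Lambda\in X_\nu\,.
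\end{equation}
This defines the Kapitza resistance $R(T)$, which is analytic in $T>0$. Likewise $u_1=(z-\ell_1\mu)/\kappa_1+R+u^{\rm d}_1$ and $u_2=-(z-\ell_2\mu)/\kappa_2+u^{\rm d}_2$, with $u^{\rm d}$ decaying exponentially.

For $\Theta,\tilde\Theta\in Y_\nu$ we define the jump of the arriving phonons and a bilinear form:
\begin{equation}\label{eq:JK}
J[\Theta]=\int_0^\infty e^{-\rho}\big(\Theta_1(\ell_1\mu\rho)-\Theta_2(\ell_2\mu\rho)\big)\rd\rho,\qquad
K[\Theta,\tilde\Theta](\omega)=\overline{J[\tilde\Theta]\,\Pi J[\Theta]}\,.
\end{equation}
The form $K$ does not involve $\eta$ and is bounded uniformly in $\omega$.

\begin{proposition}\label{prop:recip}
Let $\Theta$ and $\tilde\Theta$ be the Milne solutions for $\eta$ and $\tilde\eta$ at the same temperature. Then
\begin{equation}\label{eq:recip}
\frac14\int_0^\infty\alpha\,n'\,\overline{J[\Theta]}\rd\omega=1,\qquad
R-\tilde R=\frac14\int_0^\infty(\tilde\alpha-\alpha)\,n'\,K[\Theta,\tilde\Theta]\rd\omega\,.
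\end{equation}
The same identities hold for the gray problem.
\end{proposition}

\begin{proof}
We have $J[\Theta]=u_1^--u_2^-$, so the first identity says that $\la n'\mu u_2\ra=1$ at $z=0$. For the second, consider $\la n'\mu\,u(z,\mu)\,\tilde u(z,-\mu)\ra$. Its derivative in $z$ is $\la n'(\Theta\tilde u-u\tilde\Theta)/\ell\ra=0$. Letting $z\to\infty$, we find that it equals $R-\tilde R$ on side $1$ and $0$ on side $2$. Evaluating at $z=0$ and using the symmetry of $\tilde S$, we obtain
\[
R-\tilde R=\sum\la n'\mu_+(\tilde u^-Su^--u^-\tilde S\tilde u^-)\ra=\sum\la n'\mu_+\,\tilde u^-(S-\tilde S)u^-\ra\,.
\]
The claim now follows from~\eqref{eq:sym}.
\end{proof}

Replacing $J$ by the constant $R$ in the first identity would give the Landauer approximation. We make no such replacement.

\subsection{Layers along a curved interface}

We now assume (A3), fix $\nu=1/(4\ell_+)$, and let the layer depend on $t\le t_*$ and $y\in\Gamma$. In layer terms, $n'$ and $n''$ are always evaluated at $T^0(t,y)$. Extend each $T^0_i$ smoothly and positively to the whole torus, and choose a compact interval $[T_-,T_+]\subset(0,\infty)$ that contains the ranges in its interior. On this interval every derivative of $n$ is bounded by a multiple of
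\[
E(\omega)=\omega^{-1}e^{-\omega/(2T_+)}\,.
\]

Using local orthonormal tangent frames $e_1,e_2$, we give $\theta$ the coordinates $(\theta\cdot e_1,\theta\cdot e_2,\mu)$. In these coordinates $S$ does not depend on $y$. A \emph{conormal derivative} $Z$ is a finite, possibly empty, product of $\partial_t$, $\partial_y$ and smooth vector fields on $\mathbb S^2$ tangent to $\{\mu=0\}$. We write $G=\Oc(h)$ if $|ZG|\le C_Z\,h$ on $\{\mu\ne0\}$ for every $Z$.

The symbol $\nabla_y$ denotes instead the surface gradient with $\theta\in\mathbb R^3$ held fixed. It is not conormal when $\Gamma$ is curved, but $\mu\nabla_y$ is.

\begin{lemma}\label{lem:source}
Let $\varpi(\omega)\ge E$ have $\la\varpi\ra<\infty$ on both sides. Let $G=\Oc(\varpi e^{-\nu z})$ and $g(t,y,z)=\Oc(e^{-\nu z})$ be continuous in $z$, let $b=\Oc(\varpi)$, and suppose that
\begin{equation}\label{eq:solv}
\sum\Big(\la\mu_+b\ra+\int_0^\infty\big(g+\la G/\ell\ra\big)\rd z\Big)=0\,.
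\end{equation}
Then there are $\Phi=\Oc(\varpi e^{-\nu z})$ and $\varphi(t,y,z)=\Oc(e^{-\nu z})$, continuous in $z$, and $W=(W_1(t,y),0)=\Oc(1)$, such that
\[
\ell\mu\partial_z\Phi+\Phi=n'\varphi+G,\qquad\la(n'\varphi-\Phi)/\ell\ra=g,\qquad\cB(\Phi+n'W)=b\,.
\]
The constants depend on $\varpi$ only through a bound for $\la\varpi\ra$.
\end{lemma}

\begin{proof}
Put $\Theta=\cM(T^0)^{-1}(g+\la\cU[G,b]/\ell\ra,0)$ and $\Phi^*=n'\cU[\Theta]+\cU[G,b]$. Then $\la(n'\Theta-\Phi^*)/\ell\ra=g$ and $\partial_z\la\mu\Phi^*\ra=g+\la G/\ell\ra$. By~\eqref{eq:flux} and~\eqref{eq:solv}, the two fluxes at infinity add up to zero. Since $\Theta_2$ has no linear part, neither has $\Theta_1$. So $\Theta=W+\varphi$ with $\varphi\in X_\nu$, and we take $\Phi=\Phi^*-n'W$.

If $Z$ is a vector field tangent to $\{\mu=0\}$, then $Z\lambda/\lambda$ is smooth. Conormal derivatives of the kernels in~\eqref{eq:U} are therefore combinations of powers of $\lambda\partial_\lambda$, and $\cU$ preserves the stated classes. Also, $\cM(T)^{-1}$ is smooth in $T$. This gives the bounds. Continuity in $z$ follows from~\eqref{eq:U} and the equation containing $g$.
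\end{proof}

The first-order layer is explicit in terms of the Milne solution at the temperature $T^0(t,y)$:
\begin{equation}\label{eq:F}
\vartheta=q\Lambda,\qquad
F=n'\Big[q\,u^{\rm d}+\ell^*(\theta\cdot\nabla_\Gamma T^0)\,\mathbf 1_{\mu>0}\,e^{-z/\lambda}\Big],\qquad
\ell_i^*=\ell_i-s\big(\eta_i\ell_i+(1-\eta_i)\ell_j\big)\,.
\end{equation}

\begin{lemma}\label{lem:first}
We have $F=\Oc(Ee^{-3\nu z})$ and $\vartheta=\Oc(e^{-3\nu z})$, and
\begin{gather}
\ell\mu\partial_zF+F=n'\vartheta,\qquad\la(n'\vartheta-F)/\ell\ra=\la\mu F\ra=0,\qquad
\cB\big(F+n'(T^1-\ell\theta\cdot\nabla T^0)\big)=0,\label{eq:F1}\\
\sum\int_0^\infty\la\theta\cdot\nabla_yF\ra\rd z=\dv_\Gamma(\gamma(T^0)\nabla_\Gamma T^0)\,.\label{eq:F2}
\end{gather}
Moreover $|\vartheta(z')-\vartheta(z)|\lesssim(z'-z)^{1/2}e^{-3\nu z}$ for $z'\ge z$, and
\begin{equation}\label{eq:F3}
|F-n'\vartheta|+|\mu\nabla_yF|\lesssim E\Big(\frac{|\mu|}{|\mu|+z}\Big)^{1/2}e^{-2\nu z}\,.
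\end{equation}
\end{lemma}

\begin{proof}
The conormal bounds follow as in Lemma~\ref{lem:source}, with $3\nu$ in place of $\nu$. The second term of $F$ solves the homogeneous transport equation and is odd in the tangential part of $\theta$. This gives the identities in~\eqref{eq:F1} other than the interface condition. For that condition write $\theta\cdot\nabla T^0=\mu\partial_dT^0+\theta\cdot\nabla_\Gamma T^0$. By Kapitza's law, $qu^{\rm d}+T^1-\ell\mu\partial_dT^0=qu+T_2^1$ at $z=0$, and $\cB$ annihilates this function. It annihilates $(\ell^*-\ell)\theta\cdot\nabla_\Gamma T^0$ by the choice of $\ell^*$.

Next, $\Lambda=\la n'u^{\rm d}/\ell\ra/\la n'/\ell\ra$ and $|u^{\rm d}|+|\mu\partial_zu^{\rm d}|\lesssim e^{-3\nu z}$. Since $\int_0^1\min(1,h/\mu)\rd\mu\le2h^{1/2}$, the H\"older bound follows for $\Lambda$ and $\vartheta$. Extend $\Lambda$ by $\Lambda(0)$ to $z<0$. Then
\[
u^{\rm d}-\Lambda=\int_0^\infty e^{-\rho}\big(\Lambda(z-\ell\mu\rho)-\Lambda(z)\big)\rd\rho
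+\mathbf 1_{\mu>0}\,e^{-z/\lambda}\big(u^{\rm d}|_{z=0}-\Lambda(0)\big)\,.
\]
Applying $\mu\partial_\mu$ to the integral inserts the factor $\rho-1$. With or without this factor, the integral is $O(|\mu|^{1/2}e^{-3\nu z})$. The last term, the second term in the bracket of~\eqref{eq:F}, and their images under $\mu\partial_\mu$ are $O((1+z/\lambda)e^{-z/\lambda})$. All other terms of $\mu\nabla_yF$ are $O(|\mu|Ee^{-3\nu z})$. This proves~\eqref{eq:F3}.

Since $\int\mu_+(\theta\cdot e_1)^2\rd\theta=1/16$, a direct computation gives
\[
\sum\int_0^\infty\la\theta F\ra\rd z=\frac1{16}\sum\int_0^\infty p\,n'\ell\,\ell^*\rd\omega\ \nabla_\Gamma T^0=\gamma(T^0)\nabla_\Gamma T^0\,.
\]
By parity, we may replace $F$ by $F-n'\vartheta$ here and in~\eqref{eq:F2}. By~\eqref{eq:F3}, this function vanishes continuously on $\{\mu=0\}$ for $z>0$, and its gradient has the integrable bound $CE|\mu z|^{-1/2}e^{-2\nu z}$. We may thus take the surface divergence under the integral, which gives~\eqref{eq:F2}.
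\end{proof}

\section{Properties of the equation and the diffusive limit}\label{sec:limit}

\subsection{Maximum principle}

We consider pairs $(f,T)$, defined for $t\le t_*$, of the following kind. The function $T$ takes values in a compact subset of $(0,\infty)$, and $|f|\le\varpi(\omega)$ for some $\varpi$ with $\la\varpi\ra<\infty$. In each $\Omega_i$, $f$ is absolutely continuous along almost every characteristic, and $\cD f$ is bounded for each $\omega$. Traces are limits along characteristics, and all relations hold almost everywhere with respect to $p_i\rd\omega$ and the other variables. Such a pair is a \emph{supersolution} if
\begin{equation}\label{eq:super}
\begin{gathered}
(\cD+1)f\ge n(T)\quad\text{and}\quad\cB f\ge0\quad\text{for }t\le t_*,\\
\la(n(T)-f)/\ell\ra\ge\eps^2Q\quad\text{for }t>0,\qquad T\ge T_*\quad\text{for }t\le0\,.
\end{gathered}
\end{equation}
A \emph{subsolution} satisfies the opposite inequalities, and a \emph{solution} satisfies both. The next proof is the $L^1$ contraction argument of radiative transfer, as in~\cite{BGP}.

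\begin{proposition}\label{prop:max}
If $(f,T)$ is a subsolution and $(\hat f,\hat T)$ is a supersolution, then $f\le\hat f$ and $T\le\hat T$. If a supersolution exists, then there is exactly one solution.
\end{proposition}

\begin{proof}
Put $g=(f-\hat f)_+$ and $r=(n(T)-n(\hat T))_+$. Then $(\cD+1)g\le r$, and $\cB g\le0$ since $S$ is positive. Let $\mathcal E(t,\omega)=\sum\iint p\,\tau g/\ell\rd\theta\rd x$. Green's formula and~\eqref{eq:flux} give
\begin{equation}\label{eq:L1}
\eps^2\partial_t\mathcal E\le\sum\iint p\,\frac{r-g}\ell\rd\theta\rd x\,.
\end{equation}
For $t\le0$ we have $r=0$, so $\eps^2\partial_t\mathcal E\le-\mathcal E/(\tau_1+\tau_2)$. As $\mathcal E$ is bounded on $(-\infty,0]$, it vanishes there. For $t>0$, the sign of $n(T)-n(\hat T)$ does not depend on $\omega$, so
\[
\la r/\ell\ra=\la(n(T)-n(\hat T))/\ell\ra_+\le\la(f-\hat f)/\ell\ra_+\le\la g/\ell\ra\,.
\]
Integrating~\eqref{eq:L1} in $t$ and $\omega$ gives $g=0$, and then $r=0$.

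For existence, note that $(n(T_*),T_*)$ is a subsolution, and start from $f^{(0)}=n(T_*)$. Define $T^{(k)}$ by $\la n(T^{(k)})/\ell\ra=\la f^{(k)}/\ell\ra+\eps^2Q$. Define $f^{(k+1)}$ by integrating $(\cD+1)f^{(k+1)}=n(T^{(k)})$ along characteristics, with $(f^{(k+1)})^+=S(f^{(k)})^-$. By induction both sequences increase and stay below the supersolution. Their limit is a solution by monotone convergence.
\end{proof}

\subsection{Convergence to Kapitza's law}

From now on, layer terms are evaluated at $y=\pi(x)$ and $z=d(x)/\eps$. They are multiplied by a fixed cutoff that equals $1$ near $\Gamma$ and is supported where $\pi$ is smooth. We do not display this cutoff, since the errors it creates carry a factor $e^{-1/(C\eps)}$.

\begin{theorem}\label{thm:limit}
Assume (A1)--(A3). For all small $\eps$, problem \eqref{eq:PTE}--\eqref{eq:BC} has a unique solution up to time $t_*$, and its temperature satisfies
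\[
\Big\|T^\eps-T^0-\eps T^1-\eps\,q\,\Lambda\Big(\frac d\eps;T^0|_\Gamma\Big)\Big\|_{L^\infty((0,t_*)\times(\Omega_1\cup\Omega_2))}\le C\eps^{6/5}\,,
\]
with $C$ independent of $\eps$.
\end{theorem}

We will enclose the solution between a subsolution and a supersolution. Let $\chi$ be a smooth even function with values in $[0,1]$, equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$. With $\bar\tau=1+\tau_1+\tau_2$, put
\[
\delta=\eps^{1/5},\qquad A_\eps=\eps^{-1/2}|\log\eps|,\qquad
w=\bar\tau^{7/4}E,\qquad w_\eps=\min(\bar\tau,\eps^{-2})E\,.
\]
Then $\la w\ra<\infty$, $E\le w_\eps\le w$ and $\bar\tau w_\eps\le\eps^{-1/2}w$. Errors will be measured by the function
\begin{equation}\label{eq:rho}
\varrho=w\Big[\frac{\eps^{9/4}e^{-\nu z}}{(\eps+|\mu|)(\eps+|\mu|+z)^{1/2}}+\eps^{7/2}\Big]\,.
\end{equation}
Let $\zeta(z)$ be the multiple of $(\eps+z)^{-1/2}e^{-\nu z}$ whose integral is $1/2$. We have
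\begin{equation}\label{eq:rho2}
\la\varrho\ra\lesssim\eps^{9/4}|\log\eps|\,\zeta+\eps^{7/2},\qquad
\frac{\eps^3A_\eps w\,(1+z)e^{-\nu z}}{\eps+|\mu|}\lesssim\varrho\,.
\end{equation}
For the second bound, use the first term of $\varrho$ when $z\le|\log\eps|^2$ and the second term otherwise. The next lemma, proved in Appendix~\ref{app}, will absorb errors of size $\varrho$.

\begin{lemma}\label{lem:major}
For small $\eps$ there is $h(x,\theta,\omega)$, Lipschitz in $x$ on each side, such that
\[
0\le h\lesssim\varrho,\qquad(\cD+1)h\gtrsim\varrho,\qquad\cB h\gtrsim\big(\chi(\mu/\eps)+1-s\big)\varrho\,.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Fix $\sigma\in\{1,-1\}$. We construct a supersolution for $\sigma=1$ and a subsolution for $\sigma=-1$.

\emph{Step 1: the interior.} Let $\Xi=(\Xi_1,\Xi_2)$ be smooth functions on the whole torus, with values in $[T_-,T_+]$ and with each derivative bounded uniformly in $\eps$. Set
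\[
\cG[\Xi]=\int_0^\infty e^{-\rho}\,n\big(\Xi(t-\eps^2\tau\rho,\,x-\eps\ell\theta\rho)\big)\rd\rho\,.
\]
Then $(\cD+1)\cG[\Xi]=n(\Xi)$ exactly. We expand first in the space shift and then in the time shift, and obtain
\begin{align}
\cG[\Xi]&=n(\Xi)-\eps\ell\theta\cdot\nabla n(\Xi)+O(\eps^2w_\eps),\label{eq:G1}\\
\la\theta\,\cG[\Xi]\ra&=-\eps\kappa(\Xi)\nabla\Xi+O(\eps^3),\label{eq:G2}\\
\la(n(\Xi)-\cG[\Xi])/\ell\ra&=\eps^2\mathcal N[\Xi]+O(\eps^{7/2})\,.\label{eq:G3}
\end{align}
The bound in~\eqref{eq:G1} also holds for all derivatives in $(t,x,\theta)$. In the other two formulas, terms odd in $\theta$ drop out. In~\eqref{eq:G3}, the second-order remainder in the time shift $a=\eps^2\tau\rho$ is $O(E\min(a,a^2))=O(Ea^{7/4})$, which is integrable by (A1).

Let $\tilde d\ge0$ be piecewise smooth and equal to $d$ near $\Gamma$. Put $\Psi=a(t)(1+e^{-C_1\tilde d})$, where $a\ge1/2$ is smooth, constant for $t\le-1$, and equal to $e^{C_2t}$ for $t\ge0$. The function $\Psi$ is continuous across $\Gamma$. If first $C_1$ and then $C_2$ is large, then
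\begin{equation}\label{eq:Psi}
L\Psi\ge1\ \text{ in }\Omega_i,\qquad-\sum\partial_d(\kappa(T^0)\Psi)\ge1\ \text{ on }\Gamma,\qquad\text{for }0\le t\le t_*\,.
\end{equation}
We set $U=T^1+\sigma\delta\Psi$ and $\hat\Xi=T^0+\eps U$, extending each side smoothly to the torus.

\emph{Step 2: the second-order layer.} With all coefficients evaluated on $\Gamma$, define
\begin{align*}
b&=-\eps^{-2}\cB\big(\cG[\hat\Xi]+\eps F\big),&
H&=n''\vartheta\,\big(z\,\partial_dT^0+U+\vartheta/2\big),\\
G&=H-\chi(\mu/\sqrt\eps)\,\ell\,\theta\cdot\nabla_yF,&
g&=k\zeta-\la H/\ell\ra\,.
\end{align*}
Here $k(t,y)$ is chosen so that \eqref{eq:solv} holds, namely
\[
k=-\sum\la\mu_+b\ra+\sum\int_0^\infty\la\chi(\mu/\sqrt\eps)\,\theta\cdot\nabla_yF\ra\rd z\,.
\]
By~\eqref{eq:G1}, \eqref{eq:F1} and the continuity of $T^0$ and $\Psi$, we have $b=\Oc(w_\eps)$. Since $\mu\nabla_yF=\Oc(Ee^{-3\nu z})$, we also have $k=\Oc(|\log\eps|)$, $G=\Oc(A_\eps Ee^{-\nu z})$ and $g=\Oc(A_\eps e^{-\nu z})$. Lemma~\ref{lem:source} provides
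\[
\Phi=\Oc(A_\eps w_\eps e^{-\nu z}),\qquad\varphi=\Oc(A_\eps e^{-\nu z}),\qquad W=\Oc(A_\eps)\,.
\]

The sign of $k$ is decisive. By~\eqref{eq:flux}, \eqref{eq:G2}, $\la\mu F\ra=0$ and~\eqref{eq:T0},
\[
\sum\la\mu_+b\ra=\eps^{-1}\sum\kappa(\hat\Xi)\partial_d\hat\Xi+O(\eps)=\sum\partial_d(\kappa(T^0)U)+O(\eps)\,.
\]
By~\eqref{eq:F3}, removing the cutoff from the definition of $k$ changes it by at most $C\int_0^{2\sqrt\eps}\mu^{-1/2}\rd\mu\lesssim\eps^{1/4}$. After its removal, \eqref{eq:F2} cancels the contribution of $T^1$, by the last line of~\eqref{eq:T1}. Only $\Psi$ is left, and \eqref{eq:Psi} gives
\begin{equation}\label{eq:k}
\sigma k\ge\delta-C\eps^{1/4}\qquad\text{for }t\ge0\,.
\end{equation}

\emph{Step 3: residuals away from grazing.} Extend $W$ to the torus with all derivatives $O(A_\eps)$, and set
\[
\Xi=\hat\Xi+\eps^2W,\qquad T^{[\sigma]}=\Xi+\eps\vartheta+\eps^2\varphi,\qquad f^\sharp=\cG[\Xi]+\eps F+\eps^2\Phi\,.
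\]
Taylor's formula gives
\begin{equation}\label{eq:Taylor}
n(T^{[\sigma]})=n(\Xi)+n'\cdot(\eps\vartheta+\eps^2\varphi)+\eps^2H+O\big(\eps^3A_\eps E(1+z)e^{-\nu z}\big)\,.
\end{equation}
On $\Gamma$ we have $\cG[\Xi]-\cG[\hat\Xi]=\eps^2n'W+O(\eps^3A_\eps w)$, and hence
\begin{equation}\label{eq:Bsharp}
\cB f^\sharp=O(\eps^3A_\eps w)=O(\varrho)\,.
\end{equation}
Since $LT^1=0$, we have $\mathcal N[\Xi]=Q+\sigma\eps\delta L\Psi+O(\eps^2A_\eps)$. With \eqref{eq:G3}, \eqref{eq:Taylor} and~\eqref{eq:rho2}, this yields
\begin{equation}\label{eq:energy}
\la(n(T^{[\sigma]})-f^\sharp)/\ell\ra=\eps^2Q+\sigma\eps^3\delta L\Psi+\eps^2k\zeta+O\big(\eps^4A_\eps+\la\varrho\ra\big)\,.
\end{equation}

On layer terms, $\eps\theta\cdot\nabla_x$ acts as $\mu\partial_z+\eps(\theta+O(\eps z))\cdot\nabla_y$. For $|\mu|\ge\eps$, the layer equations and~\eqref{eq:Taylor} therefore give
\begin{align*}
(\cD+1)f^\sharp-n(T^{[\sigma]})={}&\eps^2\big(1-\chi(\mu/\sqrt\eps)\big)\ell\,\theta\cdot\nabla_yF+\eps^3\tau\partial_tF+\eps^4\tau\partial_t\Phi\\
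&+O\big(\eps^3z|\nabla_yF|+\eps^3|\nabla_y\Phi|+\eps^3A_\eps E(1+z)e^{-\nu z}\big)\,.
\end{align*}
The first term is supported where $|\mu|^{1/2}\lesssim\eps^{1/4}$, so it is $O(\varrho)$ by~\eqref{eq:F3}. Each other term is $O(\eps^3A_\eps w|\mu|^{-1}(1+z)e^{-\nu z})$, where for $\partial_t\Phi$ we use $\bar\tau w_\eps\le\eps^{-1/2}w$. By~\eqref{eq:rho2},
\begin{equation}\label{eq:res1}
|(\cD+1)f^\sharp-n(T^{[\sigma]})|\lesssim\varrho\qquad\text{for }|\mu|\ge\eps\,.
\end{equation}

\emph{Step 4: grazing directions.} Let $\tilde\vartheta(z)=\eps^{-1}\int_z^{z+\eps}\vartheta$. By Lemma~\ref{lem:first}, $|\tilde\vartheta-\vartheta|+\eps|\partial_z\tilde\vartheta|\lesssim\eps^{1/2}e^{-3\nu z}$. Define
\[
f^\circ=n(T^0)+\chi(z/\eps)P,\qquad P=\cG[\Xi]-n(T^0)+\eps n'\tilde\vartheta\,,
\]
where $n(T^0)$ is evaluated at $x$. We claim that
\begin{equation}\label{eq:res2}
|f^\sharp-f^\circ|+|(\cD+1)f^\circ-n(T^{[\sigma]})|\lesssim\varrho\qquad\text{for }|\mu|\le2\eps\,.
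\end{equation}
In this range, \eqref{eq:rho} and~\eqref{eq:rho2} show that a multiple of $\varrho$ dominates each of
\[
\eps w\mathbf 1_{z\le2\eps},\qquad\eps^{3/2}w(\eps+z)^{-1/2}e^{-\nu z},\qquad\eps^2A_\eps w(1+z)e^{-\nu z}\,.
\]
These three functions bound, in order, the terms of
\[
f^\sharp-f^\circ=(1-\chi(z/\eps))P+\eps(F-n'\tilde\vartheta)+\eps^2\Phi\,,
\]
where we use~\eqref{eq:F3} for the middle one. For $z\ge2\eps$, the residual in~\eqref{eq:res2} equals
\[
\eps n'(\tilde\vartheta-\vartheta)+\eps\cD(n'\tilde\vartheta)+O\big(\eps^2A_\eps E(1+z)e^{-\nu z}\big)\,,
\]
and its first two terms are $O(\eps^{3/2}we^{-3\nu z})$. For $z\le2\eps$, the functions $P$, $\cD P$, $\cD n(T^0)$ and $n(T^{[\sigma]})-n(T^0)$ are $O(\eps w)$, while $\cD[\chi(z/\eps)]=\ell\mu\chi'/\eps=O(1)$. This proves~\eqref{eq:res2}.

Now put $f^{\rm a}=\chi(\mu/\eps)f^\sharp+(1-\chi(\mu/\eps))f^\circ$. This function is $C^1$ in $(t,x)$ on each side, and equals $\cG[\Xi]$ away from $\Gamma$. Since $\cD[\chi(\mu/\eps)]=O(1)$, the bounds \eqref{eq:res1} and~\eqref{eq:res2} give, for all directions,
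\begin{equation}\label{eq:res3}
|(\cD+1)f^{\rm a}-n(T^{[\sigma]})|+|f^{\rm a}-f^\sharp|\lesssim\varrho\,.
\end{equation}
On $\Gamma$ we have $f^{\rm a}=n(T^0)+\chi(\mu/\eps)(f^\sharp-n(T^0))$, and $f^\sharp-n(T^0)=O(\eps w)$. Multiplication by $\chi(\mu/\eps)$ commutes with the specular part of $S$, and the flux average of $1-\chi(\mu/\eps)$ is $O(\eps^2)$. So, by~\eqref{eq:Bsharp},
\begin{equation}\label{eq:res4}
|\cB f^{\rm a}|\le\chi(\mu/\eps)|\cB f^\sharp|+C(1-s)\,\eps w\,(\mathbf 1_{\mu\le2\eps}+\eps^2)\lesssim\big(\chi(\mu/\eps)+1-s\big)\varrho\,.
\end{equation}

\emph{Step 5: conclusion.} Let $f^{[\sigma]}=f^{\rm a}+\sigma C_3h$, with $h$ from Lemma~\ref{lem:major}. By~\eqref{eq:res3} and~\eqref{eq:res4}, a large constant $C_3$ gives
\[
\sigma\big((\cD+1)f^{[\sigma]}-n(T^{[\sigma]})\big)\ge0,\qquad\sigma\cB f^{[\sigma]}\ge0\,.
\]
Since $f^{[\sigma]}-f^\sharp=O(\varrho)$, formula~\eqref{eq:energy} also holds for $f^{[\sigma]}$. By \eqref{eq:Psi}, \eqref{eq:k} and~\eqref{eq:rho2}, for $t>0$,
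\[
\sigma\Big(\Big\la\frac{n(T^{[\sigma]})-f^{[\sigma]}}\ell\Big\ra-\eps^2Q\Big)
\ge\big(\eps^{16/5}-C\eps^{7/2}|\log\eps|\big)+\big(\eps^{11/5}-C\eps^{9/4}|\log\eps|\big)\zeta\,.
\]
This is positive for small $\eps$. For $t\le0$ we have $T^1=\vartheta=0$, so $\sigma(T^{[\sigma]}-T_*)\ge\eps\delta/2-C\eps^2A_\eps>0$.

We have thus built a supersolution and a subsolution. By Proposition~\ref{prop:max}, a unique solution exists and $T^{[-1]}\le T^\eps\le T^{[1]}$. Both bounds equal $T^0+\eps T^1+\eps\vartheta+O(\eps^{6/5})$.
\end{proof}

\section{Unique reconstruction}\label{sec:inverse}

\subsection{Reconstruction from the Kapitza resistance}

Identity~\eqref{eq:recip} expresses $R-\tilde R$ as a sum of Laplace transforms of $\tilde\alpha-\alpha$. However, its weight $K$ depends on the temperature and on both unknown coefficients, and $\tilde\alpha-\alpha$ may change sign in every interval. We will show that, up to an exponentially small error, the normalized weight is close to a fixed positive function on a whole half-plane of complex values of $1/T$.

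\begin{theorem}\label{thm:inverse}
Assume (A1). Let $\eta$ and $\tilde\eta$ satisfy (A2) and (A4), for the same materials and the same $s$. Let $\omega_*\in[0,\infty]$ be the largest number such that $\alpha=\tilde\alpha$ almost everywhere on $(0,\omega_*)$. Then
\begin{equation}\label{eq:local}
\limsup_{T\to0}\,T\log|R(T)-\tilde R(T)|=-\omega_*\,.
\end{equation}
In particular, if $R=\tilde R$ on a set with an accumulation point in $(0,\infty)$, then $\eta_i=\tilde\eta_i$ almost everywhere on $\{p_i>0\}$.
\end{theorem}

We use the following fact; see~\cite[Appendix~2]{Simon}. If $g\in L^1(0,a)$ and $\int_0^ag(\omega)e^{-\beta\omega}\rd\omega=O(e^{-a\beta})$ as $\beta\to+\infty$, then $g=0$ almost everywhere. We write $\hat g$ for the Laplace transform.

\begin{proof}
The last assertion follows from~\eqref{eq:local} and the analyticity of $R$ and $\tilde R$. We prove~\eqref{eq:local}, with $\beta=1/T$.

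\emph{Step 1: the layer at low temperature.} By (A4), $\omega^{-m}M(\omega)$ is smooth on $[0,2\omega_0]$. Its value $M_0$ at $0$ is the gray operator whose parameters are the values at $0$ of $\omega^{-m}p_i$, $\ell_i$ and $\omega^{-m}\alpha$. Call the last one $\alpha_0$. It is positive, so $M_0$ is invertible.

Let $\chi_0$ be smooth, equal to $1$ on $[0,\omega_0]$ and supported in $[0,2\omega_0)$, and put $\mathsf G=\chi_0\,\omega M$. Integration by parts gives
\[
\hat{\mathsf G}(\beta)=(m+1)!\,\beta^{-m-2}M_0+O(|\beta|^{-m-3})\qquad\text{for }\re\beta\ge1\,.
\]
Let $\cM^\flat$ be $\cM$ with the factor $\chi_0$ inserted in the integral. By~\eqref{eq:Bose},
\[
\cM^\flat=\beta^2\sum_{k\ge1}k\,\hat{\mathsf G}(k\beta)=\mathcal Z(\beta)\big(M_0+O(|\beta|^{-1})\big),\qquad
\mathcal Z(\beta)=(m+1)!\,\beta^{-m}\sum_{k\ge1}k^{-m-1}\,.
\]
For real $\beta\ge1$ we have $B(\beta\omega)\le e^{-(\beta-1)\omega}B(\omega)$. Hence, for each $a\ge0$,
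\begin{equation}\label{eq:tail}
\int_a^\infty(p_1+p_2)\,\omega B(\beta\omega)\rd\omega=O(e^{-a\beta})\,,
\end{equation}
and in particular $\cM-\cM^\flat=O(\beta^2e^{-\omega_0\beta})$. Define the elements of $Y_\nu$
\[
\Theta^\beta=\mathcal Z\,\cM^{-1}(0,1),\qquad\Theta^\flat=\mathcal Z\,(\cM^\flat)^{-1}(0,1),\qquad\Theta^\infty=M_0^{-1}(0,1)\,.
\]
By the Neumann series there is $\beta_0\ge 1$ such that $\Theta^\flat$ is holomorphic in $\re\beta>\beta_0$, and
\begin{equation}\label{eq:close}
\Theta^\flat-\Theta^\infty=O(|\beta|^{-1})\ \text{ for }\re\beta>\beta_0,\qquad
\Theta^\beta-\Theta^\flat=O(e^{-\omega_0\beta/2})\ \text{ for real }\beta>\beta_0\,.
\end{equation}
The same holds for $\tilde\eta$. Proposition~\ref{prop:recip} now reads
\begin{equation}\label{eq:key}
4\beta^{-2}\mathcal Z^2(R-\tilde R)=\int_{\omega_*}^\infty(\tilde\alpha-\alpha)\,\omega B(\beta\omega)\,K[\Theta^\beta,\tilde\Theta^\beta]\rd\omega\,.
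\end{equation}
With~\eqref{eq:tail}, this gives the inequality $\le$ in~\eqref{eq:local}.

Suppose that the inequality is strict. Then $\omega_*<\infty$, and there is $\omega_1\in(\omega_*,\omega_*+\omega_0/2)$ with
\begin{equation}\label{eq:contra}
R-\tilde R=O(e^{-\omega_1\beta})\qquad\text{as }\beta\to+\infty\,.
\end{equation}
We will deduce that $\alpha=\tilde\alpha$ on $(0,\omega_1)$, contradicting the definition of $\omega_*$.

\emph{Step 2: the gray limits agree.} By~\eqref{eq:close}, $\mathcal ZR$ tends to the gray resistance $R_0(\alpha_0)$. So \eqref{eq:contra} gives $R_0(\alpha_0)=R_0(\tilde\alpha_0)$. For any admissible value of $\alpha_0$, the gray case of~\eqref{eq:recip} gives $\bar J=4/\alpha_0$ and
\[
\frac{\mathrm dR_0}{\mathrm d\alpha_0}=-\frac14\big(s\,\overline{J^2}+(1-s)\bar J^{\,2}\big)\le-\frac4{\alpha_0^2}<0\,.
\]
Hence $\alpha_0=\tilde\alpha_0$ and $\Theta^\infty=\tilde\Theta^\infty$.

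\emph{Step 3: the limiting weight is positive.} With $J=J[\Theta^\infty]$, let
\[
K^\infty(\omega)=K[\Theta^\infty,\Theta^\infty](\omega)=s\,\overline{J^2}+(1-s)\bar J^{\,2}\,.
\]
We claim that $\inf K^\infty>0$. This function depends on $\omega$ only through $(\ell_1,\ell_2)\in[\ell_-,\ell_+]^2$, and does so continuously. It is enough to show that it is positive at each point of this square.

If $s>0$, note that \eqref{eq:JK} defines an analytic function of $\mu\in(0,\infty)$, which tends to $+\infty$ by~\eqref{eq:Milne}. It cannot vanish identically on $(0,1)$, so $\overline{J^2}>0$.

If $s=0$, the traces $u_i^+$ of the gray solution are constants, and~\eqref{eq:BC} gives
\[
u_1^+-u_2^+=\big(\eta_1(0)+\eta_2(0)-1\big)\,4/\alpha_0\ge0\,.
\]
Each of the functions $\Theta_1^\infty-u_1^+$ and $u_2^+-\Theta_2^\infty$ is continuous, tends to $+\infty$, and is annihilated by the operator~\eqref{eq:WH} of its side. The kernel of that operator is positive and has mass less than one on the half-line, so neither function can have a nonpositive minimum. Hence $\Theta_1^\infty(z)>\Theta_2^\infty(z')$ for all $z,z'$, and $J>0$.

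\emph{Step 4: inversion.} Put $h=(\tilde\alpha-\alpha)\,\omega\mathbf 1_{(\omega_*,\omega_1)}$ and
\[
I(\beta)=\int h(\omega)B(\beta\omega)K[\Theta^\flat,\tilde\Theta^\flat](\omega)\rd\omega,\qquad
N(r)=\|hK^\infty e^{-r\omega}\|_{L^2(0,\infty)}\,.
\]
Since $m\ge1$, we have $|h|\lesssim\omega^2$, and so $N(r)\lesssim r^{-5/2}$. The function $I$ is holomorphic in $\re\beta>\beta_0$. For real $\beta$, by~\eqref{eq:tail} and~\eqref{eq:close}, it differs from the right side of~\eqref{eq:key} by $O(e^{-\omega_1\beta}+e^{-(\omega_*+\omega_0/2)\beta})$. Thus \eqref{eq:contra} gives
\begin{equation}\label{eq:Ireal}
I(\beta)=O(e^{-\omega_1\beta})\qquad\text{as }\beta\to+\infty\,.
\end{equation}
For complex $\beta$ with $r=\re\beta>\beta_0$, we get from \eqref{eq:close} and Step~2 that
\[
\Big|I(\beta)-\sum_{k\ge1}k\,\widehat{hK^\infty}(k\beta)\Big|
\le\frac C{|\beta|}\sum_{k\ge1}k\int|h|e^{-kr\omega}\rd\omega
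\le\frac C{|\beta|}\sum_{k\ge1}kN(kr)\,.
\]
The last inequality uses Step~3, the bounded support of $h$ and the Cauchy--Schwarz inequality. Let $\|I\|_r^2=\frac1{2\pi}\int|I(r+\mathrm i\xi)|^2\rd\xi$. By Plancherel's theorem, the $k$-th term of the sum on the left has norm $k^{1/2}N(kr)$. Therefore
\begin{equation}\label{eq:N}
\big|\,\|I\|_r-N(r)\big|\le\sum_{k\ge2}k^{1/2}N(kr)+Cr^{-1/2}\sum_{k\ge1}kN(kr)\,.
\end{equation}

In particular $\|I\|_r$ is bounded for $r>\beta_0$. By the Paley--Wiener theorem, $I=\hat g$ for some $g$ with $e^{-\beta_0\omega}g\in L^2(0,\infty)$. The part of $g$ beyond $\omega_1$ contributes $O(e^{-\omega_1\beta})$ to $I$. So \eqref{eq:Ireal} and the fact quoted before the proof give $g=0$ on $(0,\omega_1)$. It follows that $\|I\|_r\lesssim e^{-\omega_1r}$.

Now let $N^*(r)=\sup_{r'\ge r}(r')^{5/2}N(r')$, which is finite. For large $r$, \eqref{eq:N} gives
\[
N^*(r)\le Cr^{5/2}e^{-\omega_1r}+\Big(\sum_{k\ge2}k^{-2}+Cr^{-1/2}\sum_{k\ge1}k^{-3/2}\Big)N^*(r)\,.
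\]
Since $\sum_{k\ge2}k^{-2}=\pi^2/6-1<1$, the last term can be absorbed, and $N(r)\lesssim e^{-\omega_1r}$. This means that $\int_0^{\omega_1}|hK^\infty|^2e^{2r(\omega_1-\omega)}\rd\omega$ stays bounded as $r\to\infty$. Hence $h=0$, which is the desired contradiction.
\end{proof}

\begin{remark}
Multiplying $\ell_i$ by a constant only rescales $z$ on side $i$, and leaves $R$ unchanged. Theorem~\ref{thm:inverse} therefore also applies to the resistance~\eqref{eq:Milne} for relaxation times of the form $b_i(T)\tau_i(\omega)$, even if the factors $b_i>0$ are unknown. We do not claim Theorem~\ref{thm:limit} in that case.
\end{remark}

\subsection{Reconstruction from one heating experiment}

\begin{theorem}\label{thm:single}
Consider arrangement (F) or (C) of Section~\ref{sec:data}, and let (A1)--(A4) hold for both $\eta$ and $\tilde\eta$. Suppose that, for each test function $\psi$,
\[
\mathcal T^\eps_\eta(\psi)-\mathcal T^\eps_{\tilde\eta}(\psi)=o(\eps)\qquad\text{as }\eps\to0\,.
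\]
Then $\eta_i=\tilde\eta_i$ almost everywhere on $\{p_i>0\}$.
\end{theorem}

\begin{proof}
The two interfaces share the same $T^0$. Put $V=T^1-\tilde T^1$, so that $LV=0$. By Theorem~\ref{thm:limit}, $(T^\eps-\tilde T^\eps)/\eps\to V$ uniformly away from $\Gamma$.

We first show that $V=0$ in $\Omega_1$. We use unique continuation~\cite{SS}: a solution of a second-order parabolic equation with smooth coefficients on $(0,t_*)\times\Omega_1$, with $\Omega_1$ connected, vanishes if it vanishes on $(0,t_*)\times\Omega'$ for some nonempty open $\Omega'$. In case (C) this applies directly. In case (F), $V$ depends only on $(t,x_1)$ and is even in $x_1$, and the readings give $V(t,0)=0$. So $V$ has zero Cauchy data on $x_1=0$, and we apply the result to the solution $V\mathbf 1_{x_1>0}$.

Next, the right side of the last line of~\eqref{eq:T1} is the same for both interfaces. It is zero in case (F), and in case (C) formula~\eqref{eq:gamma} does not involve $\alpha$. Thus $\kappa_2(T^0)V$ solves a homogeneous parabolic Neumann problem in $\Omega_2$ with zero initial data, and vanishes. Kapitza's law now gives
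\begin{equation}\label{eq:Rq}
\big(R(T^0)-\tilde R(T^0)\big)\,q=0\qquad\text{on }[0,t_*]\times\Gamma\,.
\end{equation}

Let $T^*$ be the maximum of $T^0$ on $[0,t_*]\times\Gamma$. If $T^*=T_*$, then $T^0=T_*$ in $\Omega_2$, so $q=0$. But $T^0-T_*$ would be a nonzero, nonnegative supersolution in $\Omega_1$ that vanishes on $\Gamma$, and Hopf's lemma would give $q>0$ at time $t_*$. Hence $T^*>T_*$.

Given $T\in(T_*,T^*)$, let $t_1$ be the first time at which $T^0$ reaches the value $T$ on $\Gamma$, say at the point $y$. Since $Q=0$ in $\Omega_2$, the strong maximum principle gives $T^0<T$ in $[0,t_1]\times\Omega_2$. Hopf's lemma then gives $q(t_1,y)>0$, so $R(T)=\tilde R(T)$ by~\eqref{eq:Rq}. The two resistances agree on $(T_*,T^*)$, and Theorem~\ref{thm:inverse} completes the proof.
\end{proof}

\appendix
\section{A majorant for the grazing errors}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:major}]
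For a large constant $A$, put $\mathsf y=A\eps+|\mu|$ and
\[
h_0=e^{3\mu/\mathsf y}\,\mathsf y^{-1}(A\mathsf y+z)^{-1/2}e^{-\nu z},\qquad h=w\big(\eps^{9/4}h_0+\eps^{7/2}\big)\,.
\]
For fixed $A$, the function $h$ is comparable to $\varrho$. We have
\[
|\partial_\mu\log h_0|\le\frac5{\mathsf y}\le\frac5{A\eps},\qquad
|\mu\,\partial_z\log h_0|\le\nu+\frac1{2A},\qquad|\theta\cdot\nabla_x\mu|\le C\,.
\]
Since $\nu\ell_+=1/4$, these bounds give $|\cD h_0|\le(1/4+C/A)h_0\le h_0/2$ once $A$ is large. Hence $(\cD+1)h\gtrsim\varrho$.

The function $h$ is given by the same formula on both sides, so $\eta$ plays no role in $\cB h$. At $z=0$ and for $\mu>0$,
\[
A^{1/2}\cB h_0=2s\sinh(3\mu/\mathsf y)\,\mathsf y^{-3/2}
+(1-s)\Big(e^{3\mu/\mathsf y}\,\mathsf y^{-3/2}-\int_0^12\mu\,e^{-3\mu/\mathsf y}\,\mathsf y^{-3/2}\rd\mu\Big)\,.
\]
As $\eps\to0$, the integral tends to $4e^{-3}<1/4$, while $\mathsf y^{-3/2}\ge1/2$. The bracket is therefore at least $\mathsf y^{-3/2}/2$ for small $\eps$. The first term is nonnegative, and $\sinh(3\mu/\mathsf y)\ge3/(A+1)$ when $\mu\ge\eps$. Thus
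\[
\cB h_0\gtrsim\big(s\chi(\mu/\eps)+1-s\big)\mathsf y^{-3/2}\ge\tfrac12\big(\chi(\mu/\eps)+1-s\big)\mathsf y^{-3/2}\,.
\]
On $\Gamma$ we have $\varrho\lesssim w\,\eps^{9/4}\mathsf y^{-3/2}$, and the lemma follows.
\end{proof}

\end{document}
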